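\documentclass[11pt,reqno,a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short proof that optimal transport maps can be unstable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Letrouit has shown that the optimal transport maps out of a fixed probability density on the unit ball, bounded away from zero, need not be H\"older continuous in the target measure, whatever the exponent. We give a proof of this theorem in which no volume and no integral is computed.

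It uses a pair of two-atom targets which are close to each other although their optimal maps are non-zero on disjoint sets. The source is a mixture of uniform measures which gives these sets enough mass. The same pair of targets, with the uniform measure on a cube as the source, also yields Letrouit's second instability theorem.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Main results.}
We write $\Prob(\X)$ for the probability measures on $\X\subset\R^d$, $W_p$ for the $p$-Wasserstein distance, and $B_R$ for the closed ball of radius $R$ centered at the origin. All measures in this note have compact support. Fix an absolutely continuous source $\rho$. By Brenier's theorem \cite{brenier}, for each target $\mu$ there is a $\rho$-a.e.\ unique map $T_\mu$ which transports $\rho$ to $\mu$ at least quadratic cost, and a map transporting $\rho$ to $\mu$ equals $T_\mu$ if and only if it is $\rho$-a.e.\ the gradient of a convex function. This is the only result that our proofs use.

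The quantitative stability problem asks for which sources $\rho$ one has
\begin{equation}\label{e:stab}
\|T_\mu-T_\nu\|_{L^2(\rho)}\leq C\,W_p(\mu,\nu)^\alpha\qquad\text{for all }\mu,\nu\in\Prob(\Y),
\end{equation}
where $\Y\subset\R^d$ is a given compact set. Our purpose is to give a simpler proof of the main theorem of \cite{letrouit}, according to which a lower bound on the density is not enough. (We follow the numbering of the first arXiv version of \cite{letrouit}.)

\begin{theorem}[{\cite[Theorem 1.1]{letrouit}}]\label{t:main}
In every dimension $d\geq2$ there is a probability density $\rho$ on $B_1$, bounded below by a positive constant, for which \eqref{e:stab} is false for every $\Y=B_R$ with $R>0$, all $C,\alpha>0$ and all $p\geq1$.
\end{theorem}

The idea is to choose the maps first and the source afterwards. The convex functions
\begin{equation}\label{e:potentials}
\max(0,\,x_1+tx_2-1)\qquad\text{and}\qquad\max(0,\,x_1-tx_2-1)
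\end{equation}
are non-zero on two \emph{disjoint} caps of $B_1$, so their gradients are at distance at least $1$ on these caps. Yet for \emph{any} source which is even in $x_2$, the laws of the two gradients are within distance $2t$ of each other. We are therefore free to put on the caps a mass much larger than any power of $t$, and a convex combination of uniform measures does so along a sequence $t_n\to0$. The argument applies unchanged to any modulus of continuity (Remark \ref{r:modulus}).

The second theorem of \cite{letrouit} is proved there by a separate construction, with a source spread over infinitely many boxes. The functions \eqref{e:potentials} give it as well.

\begin{theorem}[{cf.\ \cite[Theorem 1.2]{letrouit}}]\label{t:cube}
Let $d\geq2$, let $\rho$ be the uniform probability measure on $\X=(-1,1)^d$, and let $\Y=B_1$. Then \eqref{e:stab} is false whenever $C>0$, $p\geq1$ and $\alpha>\frac{p}{2(p+1)}$.
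\end{theorem}

\subsection{Previous works.}
Bounds of the form \eqref{e:stab} were obtained in \cite{mdc,delmer,letmer}, among other papers, following local estimates in \cite{gigli}. Ford \cite{ford} has recently proved \eqref{e:stab} with $p=1$ and $\alpha=\frac{\theta}{2(1+\theta)}$ when balls of radius $s$ have $\rho$-measure at most $Ms^{d-1+\theta}$, for some $M>0$ and $\theta\in(0,1]$. The case of bounded densities is due to M\'erigot, see \cite[Section 1.2]{ford}. In particular the density in Theorem \ref{t:main} has to be unbounded. For the uniform measure on a convex body, \eqref{e:stab} is proved with $p=2$ and $\alpha=\frac13$ in \cite{openai}. By these results, the threshold in Theorem \ref{t:cube} is sharp for $p=1$ and $p=2$.

The only earlier proof of Theorem \ref{t:main} that we know of is the original one \cite[Section 2]{letrouit}. It rotates two antipodal Dirac masses, a device which comes from the examples in \cite{gigli,mdc}, and takes a density behaving like $r^{-d}(\log r)^{-2}$ at distance $r$ from two boundary points. One then checks integrability in polar coordinates, fits a half-ball into the wedge where the two maps jump apart, fits a cone into the intersection of this half-ball with $B_1$, and integrates the singularity over the cone. None of these four steps has a counterpart below. The mass of the set where the maps differ is prescribed instead of estimated, and all we need to know about this set is that its volume is not zero. Superposing examples at all scales is of course the classical condensation of singularities; it is used in another form in \cite[Section 3]{letrouit} and \cite[Section 5]{letmer}.

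The closest relative of the pair \eqref{e:potentials} is the three-atom example of \cite{openai}, with potentials $\max(|x_1|,a)$ and $\max(|x_1|,a+\frac a2x_2)$ on the cube. The idea of tilting a thin cell while keeping its mass fixed is already there. That example is stated for $p=2$, but it gives the threshold of Theorem \ref{t:cube} for every $p$, so we claim no novelty for the choice of a cube. Further sharpness examples for particular positive exponents can be found in \cite{ford,wang}. What this note adds is the observation that two atoms and two disjoint cells give an estimate valid for every symmetric source (Lemma \ref{l:caps}), from which both theorems follow at once.

\section{Proof of Theorem \ref{t:main}}

For $t\in(0,1]$, let
\[
V_t=\{x\in\R^d \mid x_1+t|x_2|>1\}.
\]
This is the union of the two half-spaces $H_\pm=\{x \mid x_1\pm tx_2>1\}$, see Figure \ref{fig:caps}.

\begin{figure}[ht]
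\centering
\begin{tikzpicture}[scale=1.6]
\begin{scope}
\fill[blue!35] (1,0) arc[start angle=0,end angle=61.93,radius=1] -- cycle;
\fill[orange!55] (1,0) arc[start angle=0,end angle=-61.93,radius=1] -- cycle;
\draw[thick] (0,0) circle (1);
\draw[dashed] (1.18,-0.3) -- (0.28,1.2);
\draw[dashed] (1.18,0.3) -- (0.28,-1.2);
\draw[dotted,->] (-1.2,0) -- (1.45,0) node[right] {$x_1$};
\draw[dotted,->] (0,-1.2) -- (0,1.3) node[above] {$x_2$};
\node at (1.15,0.7) {$H_+$};
\node at (1.15,-0.7) {$H_-$};
\end{scope}
\begin{scope}[xshift=3.8cm]
\fill[blue!35] (1,0) -- (1,1) -- (0.4,1) -- cycle;
\fill[orange!55] (1,0) -- (1,-1) -- (0.4,-1) -- cycle;
\draw[thick] (-1,-1) rectangle (1,1);
\draw[dashed] (1.18,-0.3) -- (0.28,1.2);
\draw[dashed] (1.18,0.3) -- (0.28,-1.2);
\draw[dotted,->] (-1.2,0) -- (1.45,0) node[right] {$x_1$};
\draw[dotted,->] (0,-1.2) -- (0,1.3) node[above] {$x_2$};
\node at (1.3,0.7) {$H_+$};
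\node at (1.3,-0.7) {$H_-$};
\end{scope}
\end{tikzpicture}
\caption{The part of $V_t$ inside the ball and inside the cube.}\label{fig:caps}
\end{figure}

\begin{lemma}\label{l:caps}
Let $\rho$ be a probability density which is even in $x_2$ and vanishes on $\{x_1>1\}$. Let $R>0$ and $t\in(0,1]$, and assume that $m=\rho(V_t)>0$. Then there are $\mu_+,\mu_-\in\Prob(B_R)$ such that, for every $p\in[1,\infty]$,
\[
\|T_{\mu_+}-T_{\mu_-}\|_{L^2(\rho)}\geq\frac R2\,m^{1/2}
\qquad\text{and}\qquad
W_p(\mu_+,\mu_-)\leq R\,t\,m^{1/p}.
\]
\end{lemma}

\begin{proof}
Adding the inequalities which define $H_+$ and $H_-$ gives $x_1>1$. Hence $\rho(H_+\cap H_-)=0$, and $\rho(H_\pm)=m/2$ by symmetry. Set
\[
a_\pm=\frac R2(1,\pm t,0,\ldots,0)\in B_R,
\qquad
\mu_\pm=\Bigl(1-\frac m2\Bigr)\delta_0+\frac m2\,\delta_{a_\pm}.
\]
The map $a_\pm\one_{H_\pm}$ transports $\rho$ to $\mu_\pm$ and is a.e.\ the gradient of the convex function $\frac R2\max(0,x_1\pm tx_2-1)$, so it equals $T_{\mu_\pm}$. At $\rho$-a.e.\ point of $V_t$, one of the two maps vanishes and the other has norm at least $R/2$. This gives the first inequality. For the second, move the mass $m/2$ from $a_+$ to $a_-$, over the distance $Rt$.
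\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $\lambda_E$ denote the uniform probability measure on a set $E$. Each set $B_1\cap V_t$ has positive volume, because $H_+$ is at distance $(1+t^2)^{-1/2}<1$ from the origin. We may therefore define
\begin{equation}\label{e:rho}
\rho=\frac12\lambda_{B_1}+\sum_{n\geq2}2^{-n}\lambda_{B_1\cap V_{t_n}},
\qquad t_n=2^{-n^2}.
\end{equation}
This is a probability density on $B_1$. It is bounded below by its first term, it is even in $x_2$, and $2^{-n}\leq\rho(V_{t_n})\leq1$. If \eqref{e:stab} held with $\Y=B_R$, Lemma \ref{l:caps} with $t=t_n$ would give
\[
\frac R2\,2^{-n/2}\leq CR^\alpha\,2^{-\alpha n^2}\qquad\text{for all }n\geq2,
\]
which is false for large $n$.
\end{proof}

The following remarks are not needed for the proof.

\begin{remark}\label{r:modulus}
Let $\omega:[0,\infty)\to[0,\infty)$ be non-decreasing, with $\omega(s)\to0$ as $s\to0$. In \eqref{e:rho}, choose instead $t_n\in(0,1]$ such that $\omega(t_n)\leq2^{-n}$. For this source, the bound
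\[
\|T_\mu-T_\nu\|_{L^2(\rho)}\leq C\,\omega\bigl(W_p(\mu,\nu)\bigr)\qquad\text{for all }\mu,\nu\in\Prob(B_R)
\]
is false for all $C,R>0$ and $p\in[1,\infty]$. Indeed, we may assume $R\leq1$, and Lemma \ref{l:caps} would then give $\frac R2\,2^{-n/2}\leq C2^{-n}$ for all $n\geq2$. Thus no modulus of continuity, logarithmic or weaker, serves for all densities bounded below on $B_1$, even with a constant depending on the density.
\end{remark}

\begin{remark}\label{r:fixed}
The proof in \cite{letrouit} shows slightly more than Theorem \ref{t:main} states: one of the two targets can be kept fixed. The mixture \eqref{e:rho} gives this too, if it is combined with antipodal targets like those of \cite{letrouit}. Replace $V_t$ in \eqref{e:rho} by the non-empty open cone $D_t=\{x\mid x_2(x_2+tx_1)<0\}$, so that $\rho(-x)=\rho(x)$. For $t\in[0,1]$, let $b_t=\frac R2(t,1,0,\ldots,0)$ and $\nu_t=\frac12(\delta_{b_t}+\delta_{-b_t})$. Then $T_{\nu_t}$ is the gradient of $x\mapsto|\langle x,b_t\rangle|$, and the second coordinates of $T_{\nu_t}$ and $T_{\nu_0}$ differ by $R$ on $D_t$. Hence
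\[
\|T_{\nu_{t_n}}-T_{\nu_0}\|_{L^2(\rho)}\geq R\,2^{-n/2},
\qquad\text{whereas}\qquad
W_p(\nu_{t_n},\nu_0)\leq \frac R2\,2^{-n^2}.
\]
\end{remark}

\begin{remark}
The optimality of the maps in Lemma \ref{l:caps} can also be seen by hand. Any map transporting $\rho$ to $\mu_\pm$ is $\rho$-a.e.\ of the form $a_\pm\one_E$ with $\rho(E)=m/2$, and its cost is a constant minus $2\int_E\langle x,a_\pm\rangle\dd\rho(x)$. Among sets of this mass, the integral is largest for the superlevel set $H_\pm=\{x\mid\langle x,a_\pm\rangle>R/2\}$.
\end{remark}

\section{Proof of Theorem \ref{t:cube}}

The uniform measure $\rho$ on $(-1,1)^d$ satisfies the assumptions of Lemma \ref{l:caps}, with
\[
m=\rho(V_t)=\frac14\int_{-1}^1t|x_2|\dd x_2=\frac t4.
\]
If \eqref{e:stab} holds with $\Y=B_1$, the lemma gives $\frac14t^{1/2}\leq Ct^{\alpha(1+1/p)}$ for all $t\in(0,1]$. Letting $t\to0$, we obtain $\alpha(1+\frac1p)\leq\frac12$, that is, $\alpha\leq\frac{p}{2(p+1)}$. \qed

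\begin{remark}
Both targets depend on $t$ here. This suffices for the statement of \cite[Theorem 1.2]{letrouit}. The longer construction in \cite[Section 3]{letrouit} additionally exhibits the same threshold at one fixed target, with infinitely many atoms, and we do not recover that refinement.
\end{remark}

\begin{thebibliography}{9}

\bibitem{brenier}
Yann Brenier. ``Polar factorization and monotone rearrangement of vector-valued functions.'' Communications on Pure and Applied Mathematics 44.4 (1991): 375--417.

\bibitem{delmer}
Alex Delalande and Quentin M\'erigot. ``Quantitative stability of optimal transport maps under variations of the target measure.'' Duke Mathematical Journal 172.17 (2023): 3321--3357.

\bibitem{ford}
William Ford. ``Quantitative stability, coercivity and uniqueness of optimal transport plans.'' arXiv preprint arXiv:2609.35574 (2026).

\bibitem{gigli}
Nicola Gigli. ``On H\"older continuity-in-time of the optimal transport map towards measures along a curve.'' Proceedings of the Edinburgh Mathematical Society 54.2 (2011): 401--409.

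\bibitem{letrouit}
Cyril Letrouit. ``Unstable optimal transport maps.'' Comptes Rendus. Math\'ematique 364 (2026): 333--344. arXiv:2510.13265.

\bibitem{letmer}
Cyril Letrouit and Quentin M\'erigot. ``Gluing methods for quantitative stability of optimal transport maps.'' arXiv preprint arXiv:2411.04908 (2024).

\bibitem{mdc}
Quentin M\'erigot, Alex Delalande, and Fr\'ed\'eric Chazal. ``Quantitative stability of optimal transport maps and linearization of the 2-Wasserstein space.'' International Conference on Artificial Intelligence and Statistics. PMLR, 2020.

\bibitem{openai}
OpenAI. ``Sharp one-third stability of Brenier maps.'' Preprint dated September 25, 2026, \url{https://github.com/openai/math}, result 374.

\bibitem{wang}
Songbo Wang and Xiaozhen Wang. ``One-third H\"older stability of optimal transport maps from log-concave sources.'' arXiv preprint arXiv:2611.05534 (2026).

\end{thebibliography}

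\end{document}
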